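# When Can Data Refute Expert Knowledge in Ancestral Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert knowledge about edge marks is called consistent with an essential ancestral graph if some maximal ancestral graph (MAG) in the Markov equivalence class carries those marks. We ask whether observational data can refute consistent knowledge. Without latent variables they cannot. With latent confounding we obtain three results. First, Markov equivalent MAGs can generate different sets of distributions, and an inequality on observed probabilities can prove that a circle mark is a tail. The smallest example has five nodes. Second, for any two subsets of a Markov equivalence class, we give a necessary and sufficient graphical condition for one to generate every discrete distribution that the other generates. This determines exactly which knowledge is refutable. Third, for knowledge that turns no ∘→ edge into a bidirected edge, we reduce the condition to a rule that can be checked in polynomial time.

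## 1 Introduction

We study the distributions that remain possible after a Markov equivalence class of MAGs has been restricted by an expert. Consider the MAG $\mathcal M$ in Figure 1(b), which represents the directed acyclic graph (DAG) $\mathcal D$ in Figure 1(a). Its essential ancestral graph $\mathcal G$ leaves the edge between $A$ and $C$ unoriented.

| | Edges at $Y$ | Edges among $A,B,C$ | Other edges |
|---|---|---|---|
| (a) $\mathcal D$ | $Y\to A,B,C$ | $B\leftarrow A\to C$ | $L_1\to S,A,B$ and $L_2\to S,C$ |
| (b) $\mathcal M$ | $Y\to A,B,C$ | $B\leftarrow A\to C$ | $S\leftrightarrow A,B,C$ |
| (c) $\mathcal G$ | $Y$ ∘→ $A,B,C$ | $B$ ∘–∘ $A$ ∘–∘ $C$ | $S\leftrightarrow A,B,C$ |

*Figure 1: (a) A DAG with latent nodes $L_1,L_2$, (b) its MAG, and (c) its essential ancestral graph.*

Suppose an expert states that $X_A$ does not cause $X_C$. Several MAGs in the class agree, so no conditional independence contradicts the expert. Nevertheless, for an open set of parameter values of $\mathcal D$, no DAG represented by one of these MAGs can produce the observed distribution, however many latent variables it has. For such data the expert is wrong, and $A\to C$ is identified. In contrast, no data generated within this class can refute the statement that $X_C$ does not cause $X_A$. Our aim is to tell these two kinds of statements apart in general.

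Earlier work on expert knowledge concerns its graphical consequences. Meek (1995a) gave complete orientation rules in the absence of latent variables. Venkateswaran and Perković (2024) introduced the restricted Markov equivalence classes that we study, and proved completeness of their rules in several settings. Wang and Zhou (2026) showed that finding all implied marks is NP-hard. In these works, as in the completeness theorem of Zhang (2008a), the data enter only through conditional independences.

Another line of work compares individual DAGs with latent variables by their inequality constraints (Pearl, 1995; Evans, 2012, 2016). Evans (2023) showed that such constraints exist whenever the essential ancestral graph has a bidirected edge. Ansanelli et al. (2025) determined the inclusions among individual models on three observed nodes, and partially on four. Excluding individual DAGs does not settle our question, because a mark is refuted only if one distribution excludes every DAG of every MAG with that mark. To our knowledge, inclusion between these unions of models has not been studied. We characterize it within every Markov equivalence class, on any number of nodes.

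Section 2 gives preliminaries. Section 3 defines refutable knowledge and treats Figure 1. Section 4 contains the characterization (Theorem 4), and Section 5 the polynomial-time rule (Theorem 7). Section 6 concludes. All proofs are in the Supplement.

## 2 Preliminaries

**Ancestral graphs.** We use the standard notions of MAG and m-separation (Richardson and Spirtes, 2002) and assume no selection bias. Throughout, $\mathcal G$ is an essential ancestral graph, also called a PAG, on the observed nodes $\mathbf V$. Its Markov equivalence class is $[\mathcal G]$. We write $\mathrm{Pa}$ and $\mathrm{An}$ for parents and ancestors, and each node is its own ancestor. The symbol • stands for any mark. Adjacency always refers to $\mathcal G$.

**Spouses, components and districts.** The *spouses* of $A$ form the set $\mathrm{Sp}(A)$ of nodes $S$ with $S\leftrightarrow A$ in $\mathcal G$. We write $\mathrm{Pa}^\circ(A)$ for the set of $W$ with $W\to A$ or $W$ ∘→ $A$ in $\mathcal G$. A *component* is a maximal set of nodes connected by ∘–∘ edges of $\mathcal G$. A *district* is a maximal set connected by bidirected edges of $\mathcal G$.

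**Visible edges.** An edge $C\to C'$ of $\mathcal G$ is *visible* if $\mathcal G$ has a path $W$ •→ $Q_1\leftrightarrow\dots\leftrightarrow Q_t=C$, $t\ge1$, with $W$ not adjacent to $C'$ and $Q_i\to C'$ for all $i$ (Zhang, 2008b).

**Orientation knowledge.** Following Venkateswaran and Perković (2024), orientation knowledge $\mathcal K$ is a set of statements $B\to A$ or $B$ •→ $A$ about edges of $\mathcal G$. Both kinds *assert an arrowhead at $A$*. The MAGs in $[\mathcal G]$ that satisfy $\mathcal K$ form the restricted class $[\mathcal G]_{\mathcal K}$. If it is nonempty, $\mathcal K$ is *consistent*.

**Diagrams.** A *diagram* $\mathcal H$ is a graph on $\mathbf V$ with directed and bidirected edges and no directed cycle. A pair of nodes may carry one edge of each kind. Its *canonical DAG* keeps the directed edges and gives each maximal bidirected clique, possibly a single node, one latent parent. A MAG *represents* $\mathcal H$ if it represents this DAG. We say that $\mathcal H$ is *in the class* if that MAG is in $[\mathcal G]$.

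**Models.** All variables have finite state spaces of arbitrary size. For latent variables this is no restriction (Rosset et al., 2018). The *model* $\mathcal P(\mathcal H)$ is the set of margins on $\mathbf V$ of distributions Markov to the canonical DAG. For $\mathbb A\subseteq[\mathcal G]$, let $\mathcal P(\mathbb A)$ be the set of margins of distributions Markov to some DAG represented by a member of $\mathbb A$.

Substituting out the latent variables of a DAG shows that its margins lie in the model of its latent projection, which is a diagram with the same MAG (Evans, 2016). Hence $\mathcal P(\mathbb A)$ is the union of $\mathcal P(\mathcal H)$ over the diagrams represented by members of $\mathbb A$.

## 3 Refutable Orientation Knowledge

**Definition 1 (Refutable knowledge).** Consistent orientation knowledge $\mathcal K$ is *refutable* if some distribution in $\mathcal P([\mathcal G])$ that is faithful to $\mathcal G$ lies outside $\mathcal P([\mathcal G]_{\mathcal K})$.

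A refutation thus uses only the Markov and faithfulness assumptions that are needed to learn $\mathcal G$. If latent variables are excluded, no consistent knowledge can be refuted, because Markov equivalent DAGs have the same model.

**Proposition 2.** Let $\mathcal G$ be the graph in Figure 1(c), with binary variables, and let $\mathcal K=\{C$ •→ $A\}$. Write $P_y$ for $P(\,\cdot\mid X_Y=y)$. Every $P\in\mathcal P([\mathcal G]_{\mathcal K})$ with $X_Y$ nonconstant satisfies

$$P_1(X_A=1)\,P_0(X_A=X_B=0)\le P_1(X_A=1,X_S=0)+P_0\big(X_S=1,\,(X_A,X_B)\ne(0,1)\big).\tag{1}$$

To violate (1), let $X_Y$ and $X_{L_1}$ be independent fair bits in $\mathcal D$. Set $X_S=X_B=X_{L_1}$ and $X_A=X_C=X_YX_{L_1}$. The left side is $1/4$ and the right side is $0$. The violation persists at nearby parameter values, which include strictly positive and faithful ones. Hence $\mathcal K$ is refutable.

## 4 Characterizing Inclusion Between Models

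In this example, the common spouse $S$ allows the data to show that $A$ and $B$ are confounded. The next definition records all information of this kind.

**Definition 3 (Signature).** Let $\mathcal M\in[\mathcal G]$ represent $\mathcal H$. An edge $A\to B$ of $\mathcal M$ is *confounded* in $\mathcal H$ if a bidirected path of $\mathcal H$ joins $A$ and $B$ inside $\mathrm{An}(B,\mathcal H)$. An edge is *witnessed* if its endpoints have a common spouse in $\mathcal G$. The *signature* $\mathrm{sig}(\mathcal H)$ is the set of witnessed directed edges of $\mathcal M$ that are not confounded in $\mathcal H$.

**Theorem 4.** Let $\mathbb A,\mathbb B\subseteq[\mathcal G]$. The following are equivalent.

1. $\mathcal P(\mathbb A)\subseteq\mathcal P(\mathbb B)$.
2. For every diagram $\mathcal H$ represented by a member of $\mathbb A$, some diagram $\mathcal H'$ represented by a member of $\mathbb B$ has $\mathrm{sig}(\mathcal H')\subseteq\mathrm{sig}(\mathcal H)$.

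If they fail, some DAG represented by a member of $\mathbb A$ has a strictly positive, faithful distribution whose margin is not a limit of members of $\mathcal P(\mathbb B)$.

**Proof Sketch of Theorem 4.** We show that the model of a MAG is the union of the models of certain edge-maximal diagrams that contain it. In these diagrams, confounding between districts can be removed by Bayes' rule, and confounding within a district is determined by the witnessed edges. This gives sufficiency. For necessity, we find a path for each witnessed edge that plays the role of $Y$ in Figure 1. It yields a construction that violates an inequality if the edge belongs to the signature. Using rare bits lets all these constructions run in one distribution. ∎

Taking $\mathbb A=[\mathcal G]$ and $\mathbb B=[\mathcal G]_{\mathcal K}$, we see that $\mathcal K$ is refutable exactly when condition 2 fails. If it holds, every distribution in $\mathcal P([\mathcal G])$ is a limit of margins of faithful distributions whose DAGs satisfy $\mathcal K$. No test of $\mathcal K$ then has power above its level anywhere in $\mathcal P([\mathcal G])$, at any sample size.

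**Corollary 5.** Let $\mathcal M,\mathcal M'\in[\mathcal G]$.

1. If every directed edge of $\mathcal M$ is in $\mathcal M'$, then $\mathcal P(\{\mathcal M\})\subseteq\mathcal P(\{\mathcal M'\})$.
2. If every witnessed edge of $\mathcal G$ is bidirected, or if $|\mathbf V|\le4$, then $\mathcal P(\{\mathcal M\})=\mathcal P(\{\mathcal M'\})$.

In particular, Figure 1 is a smallest example, and no consistent knowledge is refutable when $[\mathcal G]$ contains a DAG.

**Example 1.** Suppose that a component is a tree and that its nodes have a spouse. Pick any of its edges $A$ ∘–∘ $B$. Let $\mathcal H$ direct the tree away from $A$ and confound only $A\to B$. Proposition 15 gives faithful distributions for which, in every compatible diagram, this edge is confounded or is bidirected in the MAG. An arrowhead at $A$ or $B$ on another tree edge would then contradict an m-separation of $\mathcal G$. As the tree has no unshielded colliders, all its other edges point away from the chosen one. Conditional independences orient no edge of the tree, while the distribution orients all but one.

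## 5 A Rule for Refutability

Condition 2 ranges over many diagrams. We now give a direct rule for knowledge that turns no ∘→ edge into ↔. This covers all knowledge on ∘–∘ edges and all knowledge made up of directed edges. A similar restriction appears in one of the completeness results of Venkateswaran and Perković (2024).

**Definition 6 (Branching node).** A node $C$ adjacent to $A$ is an *heir* of $A$ if their edge has no arrowhead at $A$ in $\mathcal G$, and
$$\mathrm{Pa}^\circ(A)\subseteq\mathrm{Pa}^\circ(C),\qquad \mathrm{Sp}(A)\subseteq\mathrm{Sp}(C).$$
A node is *branching* if it has a spouse and has two heirs that are either nonadjacent or joined by a visible edge.

**Theorem 7.** Let $\mathcal K$ be consistent with $\mathcal G$, and suppose that it asserts no arrowhead at the circle of a ∘→ edge. Then $\mathcal K$ is refutable if and only if it asserts an arrowhead at a branching node $A$ on some edge $A$ ∘–∘ $B$.

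Heirs and visible edges can be found in polynomial time. The theorem also shows that such knowledge is refutable only if one of its statements is refutable on its own.

**Example 2.** In Figure 1(c), $A$ is branching, while $B$ and $C$ are not. So $C$ •→ $A$ is refutable and $\{A\to B,A\to C\}$ is not.

The restriction on $\mathcal K$ is needed. The statement $C$ •→ $Y$ holds in the MAG with $C\leftrightarrow Y$, $Y\to A,B$ and $C\to A\to B$, and $Y$ has no spouse. Yet it is refutable. Indeed, the latent projection of $\mathcal D$ has signature $\{A\to C\}$. A diagram with no larger signature has $A\leftrightarrow B$ in its closure (Lemma 9), and therefore $A\to C$ in its MAG. The statement then forces $C\leftrightarrow Y\leftrightarrow A\leftrightarrow B$, although $\{A,Y\}$ m-separates $B$ and $C$.

## 6 Discussion

Consistency with an essential ancestral graph does not guarantee that expert knowledge is compatible with the data. Theorem 4 determines when it does, and Theorem 7 makes the check efficient for a broad class of knowledge. Inequalities such as (1) and (2) can be tested before the knowledge is used to orient further edges.

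Three questions remain open. We do not determine the complexity of deciding refutability when ∘→ edges may be declared bidirected. Our general separating distributions use state spaces that grow with the graph, and we do not know whether binary variables always suffice. Finally, we have not treated selection bias.

---

# Supplement

## A Additional Preliminaries and Existing Results

A single edge counts as a collider path. A collider walk between distinct nodes contains a collider path between them. In a canonical DAG, we absorb noise into the latent variables, so that each observed variable is a function of its parents. Adding edges to a diagram can only enlarge its model.

**F1** (Richardson and Spirtes, 2002). A diagram and its MAG $\mathcal M$ have the same ancestral relations and m-separations. Nodes $W,Z$ are adjacent in $\mathcal M$ exactly when the diagram has an *inducing path*, that is, a collider path between them inside $\mathrm{An}(\{W,Z\})$. Otherwise $\mathrm{An}(\{W,Z\},\mathcal M)\setminus\{W,Z\}$ m-separates them. Hence, for any $\mathcal M\in[\mathcal G]$, no diagram in the class has a collider path between nonadjacent $W,Z$ inside $\mathrm{An}(\{W,Z\},\mathcal M)$.

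**F2** (Spirtes and Richardson, 1996). Markov equivalent MAGs have the same adjacencies and unshielded colliders. If a path is discriminating for a node in both, that node is a collider on it in both or in neither.

**F3** (Zhang, 2008a). Components are chordal induced subgraphs of $\mathcal G$. Nodes of one component have the same sets $\mathrm{Pa}^\circ$ and $\mathrm{Sp}$. Turning every ∘→ into →, and orienting each component acyclically without unshielded colliders, gives a member of $[\mathcal G]$.

We call these MAGs *lean*. They are the members of $[\mathcal G]$ whose bidirected edges are all in $\mathcal G$. By chordality, the orientation of a component can have any two adjacent nodes as its first and second nodes. A directed path in a lean MAG cannot leave a component and return, because the last node before the return would be a parent of the whole component.

**F4** (Zhang and Spirtes, 2005, Proposition 2). For each $\mathcal M\in[\mathcal G]$, some lean MAG contains all directed edges of $\mathcal M$.

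**F5** (Chickering, 1995, applied to each component). Any two lean MAGs are connected through lean MAGs by reversing, once each, the edges on which they differ. Each edge $B\to A$ is *covered* when reversed: $\mathrm{Pa}(A)=\mathrm{Pa}(B)\cup\{B\}$.

**F6** (Meek, 1995b). If all variables have at least two states, the strictly positive faithful distributions of a DAG are dense among those Markov to it. Consequently, diagrams with equal models have the same m-separations.

## B Auxiliary Results

**Definition 8 (Closed and saturated diagrams).** Let $\mathcal M\in[\mathcal G]$ and let $F$ be a set of its directed edges. The diagram $\mathcal M+F$ adds a bidirected copy of each edge in $F$. We write $A\Rightarrow B$ if $A\to B$ is in $F$. Let $N[A]$ consist of $A$ and its bidirected neighbors in $\mathcal M+F$. The diagram is *closed* if
$$A\Rightarrow B\quad\text{implies}\quad \mathrm{Pa}(A)\subseteq\mathrm{Pa}(B)\ \text{ and }\ N[A]\subseteq N[B].$$
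It is *saturated* if, in addition, $\mathcal M$ is lean and no proper superset of $F$ gives a closed diagram.

**Lemma 9.** Let $\mathcal M\in[\mathcal G]$.

1. If $\mathcal M$ represents $\mathcal H$ and $F$ is the set of edges confounded in $\mathcal H$, then $\mathcal M+F$ is closed and contains $\mathcal H$. We call it the *closure* of $\mathcal H$.
2. A closed diagram $\mathcal M+F$ is represented by $\mathcal M$, and its confounded edges are those in $F$.

**Proof of Lemma 9.** (1) An inducing path can be out of an endpoint only if that endpoint is an ancestor of the other. Hence $W\leftrightarrow Z$ is in $\mathcal M+F$ exactly when $\mathcal H$ has a bidirected path between $W$ and $Z$ inside $\mathrm{An}(\{W,Z\})$. In particular $\mathcal H\subseteq\mathcal M+F$.

Let $A\Rightarrow B$, with bidirected path $p$ inside $\mathrm{An}(B)$. If $W\in N[A]$, appending $p$ to the bidirected path from $W$ to $A$ shows that $W\in N[B]$. If $W\to A$ is in $\mathcal M$, an inducing path from $W$ to $A$ is into $A$. Appending $p$ shows that $W$ is adjacent to $B$, and so $W\to B$.

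(2) Take a shortest inducing path between nonadjacent nodes, and suppose it uses the bidirected copy of $A\Rightarrow B$. If $A$ is not an endpoint, closedness lets us skip $A$. So $A$ is an endpoint, and we may use $A\to B$ instead. This produces an inducing path in $\mathcal M$, which is impossible. Thus $\mathcal M$ represents $\mathcal M+F$.

Now follow a bidirected path inside $\mathrm{An}(B)$, starting from $B$. The first node $W$ after $B$ satisfies $W\Rightarrow B$, so the next node is in $N[B]$. By induction, every node $Z\ne B$ on the path satisfies $Z\Rightarrow B$. ∎

The next lemma adapts the rule that an edge is redundant if its head receives all inputs of its tail (Henson et al., 2014; Evans, 2016).

**Lemma 10.** Deleting any directed edges of $F$ from a closed diagram $\mathcal M+F$, while keeping their bidirected copies, preserves the model. The resulting diagram is in the class.

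**Proof of Lemma 10.** If $A\Rightarrow B$, every maximal bidirected clique containing $A$ contains $B$. Fix $B$ and go through its parents $A$ in topological order. If $A\to B$ was deleted, then $X_A$ is a function of latent parents of $B$ and of earlier members of $\mathrm{Pa}(B)$. So $B$ can compute all its former parents from its remaining inputs. The last claim follows from F6. ∎

**Lemma 11.**

1. Let $\mathcal M\in[\mathcal G]$ represent $\mathcal H_0$, and let the lean MAG $\mathcal M_1$ contain the directed edges of $\mathcal M$. Then some saturated $\mathcal H=\mathcal M_1+F$ contains the closure of $\mathcal H_0$, and $\mathrm{sig}(\mathcal H)\subseteq\mathrm{sig}(\mathcal H_0)$.
2. If a saturated $\mathcal H$ contains $\mathcal M\in[\mathcal G]$, then $\mathcal M$ represents a diagram whose model is $\mathcal P(\mathcal H)$ and whose signature is contained in $\mathrm{sig}(\mathcal H)$.

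**Proof of Lemma 11.** (1) Add the directed edges of $\mathcal M_1$ to the closure. Each new edge is parallel to a bidirected edge of $\mathcal M$. An inducing path between $W$ and $Z$ in the result therefore gives a collider path in the closure inside $\mathrm{An}(\{W,Z\},\mathcal M_1)$. By F1, $W$ and $Z$ are adjacent. So $\mathcal M_1$ represents the result. Take its closure and enlarge it to a saturated diagram $\mathcal H$.

An edge in $\mathrm{sig}(\mathcal H)$ has no bidirected copy in $\mathcal H$. It is thus the only edge between its endpoints in the closure of $\mathcal H_0$, and lies in $\mathrm{sig}(\mathcal H_0)$.

(2) Every directed edge of $\mathcal H$ that is not in $\mathcal M$ has a bidirected copy. Delete these directed edges. By Lemma 10, the result has model $\mathcal P(\mathcal H)$ and is in the class. It has the ancestral relations of $\mathcal M$, so $\mathcal M$ represents it. Its unconfounded edges have no bidirected copies, so they are unconfounded in $\mathcal H$ by Lemma 9(2). ∎

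**Lemma 12.** Let $\mathcal M+F$ be saturated, and let $\mathcal M'$ be a lean MAG that differs from $\mathcal M$ only on edges of $F$. Reversing these edges gives a saturated diagram with the same model and signature.

**Proof of Lemma 12.** By F5, it suffices to reverse one covered edge $B\Rightarrow A$ inside a component. We first show that $N[A]=N[B]$.

Let $W\in N[A]\setminus N[B]$. Then $W$ is not a spouse of $A$, by F3. Nor is $A\Rightarrow W$, since this would give $B\in N[W]$. Hence $W\Rightarrow A$, so $W\to B$ and $\mathrm{Pa}(W)\subseteq\mathrm{Pa}(A)\setminus\{B\}=\mathrm{Pa}(B)$. Add all these edges $W\to B$ to $F$.

Let $\sigma$ send $B$ to $A$ and fix all other nodes. The new bidirected neighborhood of any node $Z$ is $\sigma^{-1}(N[\sigma Z])$. Also, a new or old relation $W\Rightarrow Z$ implies that $\sigma W=\sigma Z$, or that $\sigma W\Rightarrow\sigma Z$ in the old diagram. For $W=B$ and $Z\ne A$, this holds because $Z\in N[A]$ is neither a parent nor a spouse of $A$. For $Z=B$, it holds because $W\in N[A]\cap\mathrm{Pa}(A)$. So the enlarged diagram is closed, and saturation gives $N[A]=N[B]$.

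It follows that, for $W\notin\{A,B\}$, we have $W\Rightarrow A$ exactly when $W\Rightarrow B$, and $A\Rightarrow W$ exactly when $B\Rightarrow W$. Hence the reversed diagram is closed. Deleting the directed edge between $A$ and $B$ from either diagram gives the same graph, so their models agree by Lemma 10. The unconfounded edges are unchanged.

If the reversed diagram were not saturated, we could enlarge it to a saturated one and reverse the edge back by the same argument. This would contradict saturation of $\mathcal M+F$. ∎

Part 2 of the next lemma is in the spirit of the face-splitting rules of Evans (2016) and Ansanelli et al. (2025).

**Lemma 13.** Let $\mathcal M+F$ be closed with $\mathcal M$ lean. Let $F^\circ$ be the set of edges of $F$ whose endpoints lie in one district.

1. Let $A\Rightarrow B$. If $B$ is outside the district of $A$, then $W\Rightarrow B$ for every $W$ in that district. Otherwise, a bidirected path of $\mathcal G$ inside $\mathrm{Pa}(B)$, possibly of length zero, leads from $A$ to a node $R$ such that $R\Rightarrow B$ is witnessed.
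2. $\mathcal M+F^\circ$ is closed and has the same model as $\mathcal M+F$.
3. If a lean MAG $\mathcal M'$ differs from $\mathcal M$ only in components without spouses, then $\mathcal P(\mathcal M'+F^\circ)=\mathcal P(\mathcal M+F^\circ)$.

**Proof of Lemma 13.** (1) Let $\Delta$ be the set of nodes reached from $A$ by bidirected paths of $\mathcal G$ inside $\mathrm{Pa}(B)$. By closedness, $W\Rightarrow B$ for all $W\in\Delta$. If $\Delta$ is the whole district, then $B$ is outside it. Otherwise some $R\in\Delta$ has a spouse $S\notin\Delta$. Then $S\in N[B]$, and $S$ is not a parent of $B$. As $\mathcal M$ is ancestral, $S$ is not a child of $B$ either. So $S$ is a common spouse of $R$ and $B$, and $B$ is in the district.

(2) Order the districts by their last nodes in a topological order. By (1), each edge of $F\setminus F^\circ$ points to a later district. Let $\Delta$ be the first district that meets such an edge, and let $\mathbf N$ be the set of its bidirected neighbors outside $\Delta$. By (1) and closedness, $\mathbf N$ is a bidirected clique, and each node of $\mathbf N$ has all of $\Delta\cup\mathrm{Pa}(\Delta)$ as parents.

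Let $\lambda$ denote the values of the latent parents of $\Delta$. Their children lie in $\Delta\cup\mathbf N$. Write
$$p(\lambda)\prod_{W\in\Delta}p(x_W\mid x_{\mathrm{Pa}(W)},\lambda)=q(x)\,r(\lambda\mid x),$$
where $r(\cdot\mid x)$ is a probability distribution. Both $q$ and $r$ depend on $x$ only through $x_{\Delta\cup\mathrm{Pa}(\Delta)}$.

Give $\mathbf N$ a new latent parent that lists one draw from $r(\cdot\mid x)$ for each value of $x_{\Delta\cup\mathrm{Pa}(\Delta)}$. Let the nodes of $\mathbf N$ use the appropriate draw in place of $\lambda$. Summing out $\lambda$ now gives $q(x)$, and the draw supplies $r$. So the observed distribution is unchanged, and we may delete the bidirected edges between $\Delta$ and $\mathbf N$. The result is still closed, and we repeat.

(3) In $\mathcal M+F^\circ$, a node without spouses has no bidirected edges, and contributes an arbitrary conditional distribution given its parents. A covered edge between two such nodes can be reversed by Bayes' rule. Now use F5. ∎

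## C Supplement to Sections 3 and 4

The proofs here use the supporting results in Section C.1.

**Proof of Theorem 4.** Assume condition 2. Let $\mathcal M\in\mathbb A$ represent $\mathcal H_0$. By F4 and Lemma 11(1), some saturated $\mathcal H$ contains $\mathcal H_0$ and $\mathcal M$. Apply condition 2 to the diagram given by Lemma 11(2). We obtain $\mathcal M'\in\mathbb B$ representing a diagram with signature contained in $\mathrm{sig}(\mathcal H)$. By Lemma 11(1), some saturated $\mathcal H'$ contains $\mathcal M'$ and has $\mathrm{sig}(\mathcal H')\subseteq\mathrm{sig}(\mathcal H)$. Proposition 14 and Lemma 11(2) give
$$\mathcal P(\mathcal H_0)\subseteq\mathcal P(\mathcal H)\subseteq\mathcal P(\mathcal H')\subseteq\mathcal P(\mathbb B).$$

Suppose instead that condition 2 fails for $\mathcal H_0$, represented by $\mathcal M\in\mathbb A$. Take $\mathcal H$ as before, so that $\mathrm{sig}(\mathcal H)\subseteq\mathrm{sig}(\mathcal H_0)$. The open set that Proposition 15 gives for $\mathcal H$ is disjoint from $\mathcal P(\mathbb B)$. By Lemma 11(2), it meets the model of a diagram represented by $\mathcal M$. By F6, it contains the margin of a strictly positive distribution faithful to the canonical DAG of that diagram. ∎

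**Proof of Proposition 2.** By Lemma 11(1), $P$ is in the model of a saturated diagram that contains a MAG with $C$ •→ $A$. This MAG has $A\to B$ by F2. The diagram lacks $A\leftrightarrow B$, by F1 applied with the MAG in Figure 1(b). By Lemma 13(2), we may delete all bidirected edges at $Y$. Every bidirected clique other than $\{Y\}$ now lies in $\{S,A,C\}$ or $\{S,B\}$. So, for independent $X_Y,\lambda,\mu$,
$$X_A=g(X_Y,\mu),\qquad X_B=f(X_Y,X_A,\lambda),\qquad X_S=h(\lambda,\mu).$$
The events $E_1=\{g(1,\mu)=1\}$ and $E_0=\{f(0,0,\lambda)=0\}$ are independent. The left side of (1) is therefore at most
$$P(E_1\cap E_0)\le P(E_1,X_S=0)+P(E_0,X_S=1).$$
The first term equals $P_1(X_A=1,X_S=0)$. When $X_Y=0$, the event $E_0$ excludes $(X_A,X_B)=(0,1)$, which bounds the second term. ∎

**Proof of Corollary 5.** (1) Apply Lemma 11(1) to a diagram represented by $\mathcal M$, with $\mathcal M_1$ containing the directed edges of $\mathcal M'$. The saturated diagram contains $\mathcal M'$, because the bidirected edges of $\mathcal M'$ are in $\mathcal M$. Now apply Lemma 11(2).

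(2) By Theorem 4, it suffices that all signatures are equal. If every witnessed edge is bidirected, they are empty. Otherwise, let $|\mathbf V|\le4$ and let $T\to T'$ be witnessed in a lean MAG. Let $S$ be the last common spouse of $T$ and $T'$ in a topological order. By Lemma 16, some node $Y$ is not adjacent to $S$, so $\mathbf V=\{T,T',S,Y\}$ and $Y$ •→ $T$.

No child of $T'$ is a spouse of $S$. Lemma 16(2), applied to $S\leftrightarrow T'$, shows that some node is not adjacent to $T'$, and it must be $Y$. Hence $T\to T'$ is the only witnessed edge that is not bidirected. By F2, every MAG in the class contains $Y$ •→ $T\to T'$. By Lemma 9(1), $T\to T'$ is never confounded. ∎

### C.1 Supporting Results

**Proposition 14.** If $\mathcal H=\mathcal M+F$ and $\mathcal H'=\mathcal M'+F'$ are saturated and $\mathrm{sig}(\mathcal H')\subseteq\mathrm{sig}(\mathcal H)$, then $\mathcal P(\mathcal H)\subseteq\mathcal P(\mathcal H')$.

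**Proof of Proposition 14.** In a component with spouses, all edges are witnessed. If such an edge of $\mathcal M'$ is reversed in $\mathcal M$, it is not in $\mathrm{sig}(\mathcal H)$, so it is in $F'$. By Lemma 12, we may assume that $\mathcal M$ and $\mathcal M'$ agree on these components. Every node with a spouse then has the same parents in both MAGs.

Let $A\to B$ be in $F^\circ$, and take $R$ from Lemma 13(1). The witnessed edge $R\to B$ is not in $\mathrm{sig}(\mathcal H)$, so it is in $F'$. Applying closedness of $\mathcal H'$ along the path from $R$ back to $A$ shows that $A\to B$ is in $F'$. Thus $F^\circ\subseteq F'$, and Lemma 13 gives
$$\mathcal P(\mathcal H)=\mathcal P(\mathcal M+F^\circ)=\mathcal P(\mathcal M'+F^\circ)\subseteq\mathcal P(\mathcal H').\qquad∎$$

**Proposition 15.** Let $\mathcal H=\mathcal M+F$ be closed with $\mathcal M$ lean. For suitable state spaces, there is an open set $O$ of distributions that meets $\mathcal P(\mathcal H)$ and has the following property. If $\mathcal H'$ is in the class and $\mathcal P(\mathcal H')$ meets $O$, then $\mathrm{sig}(\mathcal H')\subseteq\mathrm{sig}(\mathcal H)$.

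**Proof of Proposition 15.** Call $(V,U)$ a *target* if $V$ and $U$ are joined by a witnessed edge that is not bidirected in $\mathcal G$, and $V\to U$ is not in $\mathrm{sig}(\mathcal H)$. Then $\mathcal H$ contains $U\to V$ or $V\Rightarrow U$.

*One target.* Write the edge of $\mathcal M$ between $U$ and $V$ as $T\to T'$. Let $S$ be their last common spouse in a topological order. By Lemma 16(1), no child of $S$ is a spouse of $T$. Take the path from Lemma 16(2), and put $R_{k+1}=T'$.

Let $b_0,\dots,b_m,c$ be independent bits, each equal to one with probability $\varepsilon$. Define
$$X_Y=b_0,\qquad X_{Q_i}=b_{i-1}\oplus b_i,\qquad X_S=c,\qquad X_U=(b_m,c),\qquad X_V=(b_m,b_mc),$$
where $\oplus$ is addition modulo two. The other nodes $R_j$ take the value $b_m$, and all remaining nodes are zero.

This distribution is in $\mathcal P(\mathcal H)$. The bits $b_0,\dots,b_m$ are carried by the successive edges from $Y$ to $R_1$, and $b_m$ is then passed along the directed path. If $U\to V$, the bit $c$ comes from a latent parent of $S$ and $U$. If $V\Rightarrow U$, it comes from a latent parent of the clique $\{S,U,V\}$.

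*All targets.* Run these constructions independently, giving every variable one coordinate per target. The joint distribution $P$ is in $\mathcal P(\mathcal H)$. If there are $n$ bits in total, choose $\varepsilon>0$ with $(1-\varepsilon)^n>5/6$.

Fix a target. For $y,s\in\{0,1\}$, let $x^{ys}$ be the observed configuration obtained when all its bits $b_i$ equal $y$, its bit $c$ equals $s$, and all other bits are zero. By F1, the set $\mathbf Z=\mathrm{An}(\{Y,S\},\mathcal M)\setminus\{Y,S\}$ m-separates $Y$ and $S$. It contains every $Q_i$. It contains no $R_j$, since otherwise $\langle Y,Q_1,\dots,Q_m,R_1,S\rangle$ would be an inducing path. So condition (a) of Lemma 17 holds.

Suppose that $V\to U$ is in $\mathrm{sig}(\mathcal H')$. The configurations $x^{00},x^{01}$ differ exactly at $S$ and $U$. The configurations $x^{10},x^{11}$ differ exactly at $S$, $U$ and $V$. In $\mathcal H'$, the spouse $S$ is not an ancestor of $U$ or $V$, and $U$ is not a parent of $V$. So conditions (b) and (c) hold too.

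Each conditioning event in (2) forces the bits that equal one in the corresponding configuration to be one. Hence each of the six terms is at least $(1-\varepsilon)^n$ under $P$, and $P$ violates (2) strictly. There are finitely many targets and diagrams, so all these violations persist on an open neighborhood $O$ of $P$. Finally, any edge in $\mathrm{sig}(\mathcal H')\setminus\mathrm{sig}(\mathcal H)$ corresponds to a target. ∎

**Lemma 16.** The following hold in a lean MAG $\mathcal M$.

1. If $R\to R'$ and both are spouses of $S$, then any child of $S$ that is a spouse of $R$ is a spouse of $R'$.
2. Suppose that $T\leftrightarrow S$ and that no child of $S$ is a spouse of $T$. Then there is a node $Y\neq S$ not adjacent to $S$ and a path
$$Y\mathrel{\bullet\!\!\to}Q_1\leftrightarrow\dots\leftrightarrow Q_m\leftrightarrow R_1\to\dots\to R_k=T,\qquad m\ge0,\ k\ge1,$$
with $Q_i\to S$ and $R_j\leftrightarrow S$ for all $i,j$. For $m=0$, the path begins with $Y$ •→ $R_1$.

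**Proof of Lemma 16.** (1) For such a child $W$, the path $W\leftrightarrow R\leftrightarrow S\leftrightarrow R'$ is inducing, so $W$ and $R'$ are adjacent. A directed edge between them, in either direction, would create an almost directed cycle.

(2) Follow edges backward from $T$ through spouses of $S$ for as long as possible, ending at $R_1$. No parent of $R_1$ is a spouse of $S$. By (1), no child of $S$ is a spouse of $R_1$. Let $\Delta$ consist of $R_1$ and the nodes reached from it by bidirected paths whose other nodes are parents of $S$. If a node of $\Delta$ has a parent or spouse $Y\ne S$ that is not adjacent to $S$, we are done.

Suppose not. Since $\mathcal M$ is ancestral, the two properties of $R_1$ imply that $\mathrm{Pa}(\Delta)\subseteq\mathrm{Pa}(S)$, and that all spouses of nodes of $\Delta$ lie in $\Delta\cup\mathrm{Sp}(S)\cup\{S\}$. Let $F=\{Q\to S:Q\in\Delta\setminus\{R_1\}\}$. Then $\mathcal M+F$ is closed, and $N[R_1]\subseteq N[S]$.

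Thus $S$ receives every observed and latent input of $R_1$, and adding $R_1\to S$ does not change the model. By F6, some MAG in $[\mathcal G]$ contains $R_1\to S$. This contradicts $R_1\leftrightarrow S$ being in $\mathcal G$. ∎

**Lemma 17.** Let $\mathcal H'$ be a diagram whose MAG has an edge $V\to U$ that is not confounded in $\mathcal H'$. Let $\mathbf Z$ m-separate $Y$ and $S$. Put $\mathbf W=\mathbf Z\cup\{Y,S\}$ and $\mathbf U=\mathrm{An}(U,\mathcal H')$. Let $P\in\mathcal P(\mathcal H')$, and let $x^{ys}$, $y,s\in\{0,1\}$, be configurations of positive probability such that:

- (a) $x^{ys}_{\mathbf Z}$ is constant, $x^{ys}_Y$ depends only on $y$, and $x^{ys}_S$ depends only on $s$;
- (b) $x^{00}$ and $x^{01}$ agree on $\mathbf U\setminus\{U\}$;
- (c) $x^{10}$ and $x^{11}$ agree on $\mathrm{Pa}(V,\mathcal H')$ and differ at $V$.

Then
$$\sum_{y,s}P(x^{ys}\mid x^{ys}_{\mathbf W})+\sum_sP(x^{0s}\mid x^{0s}_{\mathbf U})\le5.\tag{2}$$

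**Proof of Lemma 17.** Let $\Lambda$ be the vector of latent parents of $V$, and let $\nu(E)$ be its law given an event $E$. Let $d$ be total variation distance. For $E\subseteq E'$,
$$d(\nu(E),\nu(E'))\le1-P(E\mid E').\tag{3}$$

Moralize the ancestors of $\mathbf W$ in the canonical DAG and delete $\mathbf Z$. This separates $S$ from $Y$. Let $\Lambda_1$ be the part of $\Lambda$ connected to $S$, and let $\Lambda_2$ be the rest. Latent variables that are not ancestors of $\mathbf W$ are independent of all its ancestors. Hence $(X_S,\Lambda_1)$ and $(X_Y,\Lambda_2)$ are independent given $X_{\mathbf Z}$. By (a), $\nu(x^{ys}_{\mathbf W})$ has the product form $\alpha_s\otimes\beta_y$. Therefore
$$\delta=d\big(\nu(x^{y0}_{\mathbf W}),\nu(x^{y1}_{\mathbf W})\big)=d(\alpha_0,\alpha_1)$$
does not depend on $y$.

By (c), the laws $\nu(x^{10})$ and $\nu(x^{11})$ have disjoint supports. With (3), this gives
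$$1\le\delta+\sum_s\big[1-P(x^{1s}\mid x^{1s}_{\mathbf W})\big].$$

Next, moralize the ancestors of $U$ and delete $\mathbf U\setminus\{U\}$. On a remaining path from $\Lambda$ to $U$, consecutive latent nodes would share a child in $\mathbf U$. This would give a bidirected path from $V$ to $U$ inside $\mathbf U$, which is excluded. So $\Lambda$ and $X_U$ are independent given $X_{\mathbf U\setminus\{U\}}$. By (b), $\nu(x^{00}_{\mathbf U})=\nu(x^{01}_{\mathbf U})$. Using (3) four times gives
$$\delta\le\sum_s\big[1-P(x^{0s}\mid x^{0s}_{\mathbf W})\big]+\sum_s\big[1-P(x^{0s}\mid x^{0s}_{\mathbf U})\big].$$
The two bounds together give (2). ∎

## D Supplement to Section 5

**Proof of Theorem 7.** *An arrowhead at a branching node is refutable.* Let $\mathcal K$ assert an arrowhead at a branching node $A$ on $A$ ∘–∘ $B$. Choose a lean MAG $\mathcal M$ in which $A$ and $B$ are the first and second nodes of their component. Then $\mathrm{Pa}(A)=\mathrm{Pa}^\circ(A)$ and $\mathrm{Pa}(B)=\mathrm{Pa}^\circ(A)\cup\{A\}$. All heirs of $A$, including $B$, are children of $A$, and all edges among $A$ and its heirs are witnessed.

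We choose a closed diagram $\mathcal H=\mathcal M+F$ for which condition 2 of Theorem 4 fails. Suppose that $\mathcal H'$ is represented by a member of $[\mathcal G]_{\mathcal K}$ and has $\mathrm{sig}(\mathcal H')\subseteq\mathrm{sig}(\mathcal H)$. By Lemma 9, we may take $\mathcal H'$ closed. The endpoints of any witnessed edge of $F$ are joined by a bidirected edge in $\mathcal H'$, since neither orientation of that edge is in $\mathrm{sig}(\mathcal H)$.

If some heir $C\ne B$ is not adjacent to $B$, take $F=\{A\to C\}$. The diagram is closed by Definition 6. Then $\mathcal H'$ contains $B$ •→ $A\leftrightarrow C$, contradicting F1 with the MAG $\mathcal M$.

Otherwise, let $C,C'$ be heirs that are nonadjacent or such that $C\to C'$ is visible. Neither is $B$. This is immediate in the nonadjacent case. In the visible case, $C'=B$ would put $C$ in $\mathrm{Pa}^\circ(A)$. And $C=B$ is excluded because $\mathrm{Pa}^\circ(B)\subseteq\mathrm{Pa}^\circ(C')$ and $\mathrm{Sp}(B)\subseteq\mathrm{Sp}(C')$, which leaves no node that could precede $B$ on the path required for visibility.

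The node $C'$ is adjacent to $B$ and is neither its parent nor its spouse, so $B\to C'$ is in $\mathcal M$. Take $F=\{A\to C,\ B\to C'\}$, which again gives a closed diagram. Since $B\to A$ is not in $\mathrm{sig}(\mathcal H)$, the asserted arrowhead forces $A\leftrightarrow B$ in $\mathcal H'$. So $\mathcal H'$ contains
$$C\leftrightarrow A\leftrightarrow B\leftrightarrow C'.$$
If $C$ and $C'$ are nonadjacent, this contradicts F1. If $C\to C'$ is visible, prefix the path from the node $W$ in the definition of visibility. This gives a collider walk from $W$ to $C'$ inside $\mathrm{An}(\{W,C'\},\mathcal M)$, again contradicting F1.

*All other knowledge is irrefutable.* Let $\mathbf R$ be the set of nodes with a spouse at which $\mathcal K$ asserts an arrowhead on a ∘–∘ edge. Suppose that none of them is branching. Fix $\mathcal M_{\mathcal K}\in[\mathcal G]_{\mathcal K}$ and a saturated diagram $\mathcal H_{\mathcal K}$ containing it. By Lemma 11(1), it suffices to show that $\mathcal P(\mathcal H)\subseteq\mathcal P([\mathcal G]_{\mathcal K})$ for every saturated $\mathcal H=\mathcal M+F$. We modify $\mathcal H$ in three steps.

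1. In components with spouses, direct every edge with exactly one endpoint in $\mathbf R$ toward that endpoint. Direct the edges with both endpoints in $\mathbf R$ as in $\mathcal H_{\mathcal K}$. This orientation is acyclic. The neighbors of a node of $\mathbf R$ in its component are heirs, hence pairwise adjacent, so no unshielded collider arises. By Lemma 18, every edge that is reversed or lies within $\mathbf R$ is in $F$. By Lemma 12, the model is unchanged.

2. Delete the bidirected edges between districts. In each component without spouses, replace the edges by the directed and bidirected edges of $\mathcal H_{\mathcal K}$ on that component. By Lemma 13, the model does not shrink. The result is closed, because the nodes of these components have the same parents as in $\mathcal H_{\mathcal K}$, and their sets $N[\cdot]$ are those of $\mathcal H_{\mathcal K}$ intersected with the component.

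3. Delete each directed edge inside a component that is bidirected in $\mathcal M_{\mathcal K}$, provided that the component has no spouses or both endpoints are in $\mathbf R$. These edges have bidirected copies. By Lemma 10, the model is unchanged and the final diagram is in the class.

Every directed edge asserted by $\mathcal K$ is present in the final diagram. Suppose that $\mathcal K$ asserts an arrowhead at $A$ on $A$ ∘–∘ $B$. A directed path from $A$ to $B$ would stay in their component, and in $\mathbf R$ if that component has spouses. All its edges would then be directed edges of $\mathcal M_{\mathcal K}$, which is impossible. All other asserted arrowheads are already in $\mathcal G$. Hence the MAG of the final diagram satisfies $\mathcal K$. ∎

### D.1 Supporting Results

**Lemma 18.** Let $\mathcal M+F$ be saturated. If $A$ has a spouse and is not branching, then every edge $A\to B$ of $\mathcal M$ inside the component of $A$ is in $F$.

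**Proof of Lemma 18.** Let $\mathbf A$ consist of $A$ and its children in its component. The neighbors of $A$ in the component are heirs, so they are pairwise adjacent. As the component has no unshielded colliders, the nodes of $\mathbf A$ have the same parents outside $\mathbf A$. They also have the same spouses.

Add all bidirected edges within $\mathbf A$. If $\mathcal M$ still represents the result, the claim follows from Lemma 9(1) and saturation. Otherwise, let $p$ be a shortest inducing path between two nonadjacent nodes. It uses a new edge $A_1\leftrightarrow A_2$, and by minimality no third node of $\mathbf A$. As in the proof of Lemma 9(2), we may assume that $p$ uses no bidirected copy of an edge $R\Rightarrow R'$ with $R\notin\mathbf A$.

By symmetry, assume that $A_2$ has another neighbor $C'$ on $p$. If $C'$ were a parent or spouse of $A_2$, we could skip $A_2$. So $A_2\Rightarrow C'$. Closedness and F3 give $\{A\}\cup\mathrm{Pa}^\circ(A)\subseteq\mathrm{Pa}^\circ(C')$. A spouse $S$ of $A$ lies in $N[C']$ and is not a child of $C'$. If it were a parent, then $S\Rightarrow C'$ would give $A_1\in N[C']$, and we could skip $A_2$. Hence $S$ is a spouse of $C'$, and $C'$ is an heir of $A$.

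Since $A_1$ is $A$ or an heir of $A$, it is adjacent to $C'$. The node $C'$ is neither its parent nor its spouse, so $A_1\to C'$. If $A_1$ were an endpoint, we could again skip $A_2$. Thus $p$ contains
$$C\leftrightarrow A_1\leftrightarrow A_2\leftrightarrow C',$$
where, by the same argument, $C$ is an heir with $A\in\mathrm{Pa}^\circ(C)$. All other edges of $p$ are in $\mathcal M$.

The heirs $C$ and $C'$ are adjacent. Recall that $\mathcal M$ has no inducing path between the endpoints of $p$. So their edge is not bidirected, and we may assume that $C\to C'$. Let $R_0,\dots,R_t=C$ be the initial part of $p$. For the same reason, $R_0$ is not a parent of $C'$, and no $R_i$ is a spouse of $C'$. Take the largest $i$ such that $R_i$ is not a parent of $C'$. Then $R_i$ •→ $R_{i+1}\to C'$, so $R_i$ is not a child of $C'$ either. It is therefore not adjacent to $C'$.

Suppose that the arrowhead of $R_i$ •→ $R_{i+1}$ is in $\mathcal G$. The later edges up to $C$ are bidirected in $\mathcal G$, because $\mathcal M$ is lean. Applying F2 successively to $R_{i+1},\dots,R_t$ shows that each is a parent of $C'$ in every MAG of the class. So $C\to C'$ is visible, and $A$ is branching.

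Otherwise $R_i$ ∘–∘ $R_{i+1}$ is in $\mathcal G$. This edge is directed in $\mathcal M$, so $i=0$. If $t\ge2$, then F3 gives $R_0\leftrightarrow R_2$, which shortens $p$. If $t=1$, then $R_0$ lies in the component of $C$. By F3, it is an heir of $A$, and it is not adjacent to $C'$, so $A$ is branching. Every case gives a contradiction. ∎
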